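# The Price of Constant Regret in Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant regret is known to be attainable in low-rank Markov decision processes (MDPs) with spectrally good features, at a cost polynomial in the inverse of the minimal optimal occupancy $d^\star_{\min}$. We determine how large this constant must be. Given a finite class $\Phi$ containing the true features and a lower bound on the gap, our algorithm has high-probability regret nearly linear in $\min\{\mathfrak e_L,1/d^\star_{\min}\}$, with $L\approx\log(1/d^\star_{\min})$. Here $\mathfrak e_L$ interpolates between the star number and the eluder dimension, and the remaining factor is polynomial in the rank, horizon, number of actions, inverse gap and $\log|\Phi|$. For every class with separate action heads, a lower bound matches up to such factors and a change of scale. We then allow a low-rank model that is accurate only on average, with trajectory error $\alpha$ under every policy. With known gap $\Delta_{\min}$ and occupancy, there are two thresholds, and neither depends on the rank or the horizon. The cost stays polynomial in the same quantity until $\alpha\asymp\Delta_{\min}d^\star_{\min}$. A polynomial-time algorithm that uses no features succeeds whenever $\alpha<d^\star_{\min}$, at a cost polynomial in $1/(d^\star_{\min}-\alpha)$. At equality, the worst-case regret is exponential in the horizon.

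## 1 INTRODUCTION

Function approximation lets a reinforcement learning agent behave almost optimally in state spaces that it cannot enumerate. In low-rank MDPs this remains true when the features have to be learned [Agarwal et al., 2020, Uehara et al., 2022]. Behaving exactly optimally is more demanding, because the agent must also be right in states that it rarely sees.

Sturm and Tschiatschek [2025] obtained constant regret in this setting. They assume an exact model class that is rich in features with the spectral property UniSOFT, and their bound grows as $(d^\star_{\min})^{-8}$. Since $1/d^\star_{\min}$ is at least the number of states that an optimal policy visits at any one step, the bound is at least tabular in size. They ask whether UniSOFT is needed and whether efficient algorithms exist. They also note that, even with known features, no algorithm was known to identify optimal behavior when the features are accurate only on average.

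We study the question behind these problems.

*What does optimal behavior cost with a given feature class, and how inaccurate may that class be?*

Our contributions are as follows. All upper bounds assume known rewards and a known lower bound on the gap. None assumes UniSOFT, a unique optimal policy, or a class of next-state embeddings.

- For every finite realizable feature class, we bound the regret nearly linearly in $\min\{\mathfrak e_L,1/d^\star_{\min}\}$ (Theorem 4.1).
- For every class with separate action heads, we prove a lower bound that matches up to polynomial factors in the other parameters and a change of scale (Theorem 4.2). For block MDPs with a small enough gap, no change of scale is needed (Corollary 4.1). In particular, the eluder dimension governs occupancy-free constant regret for these classes, although the states are stochastic.
- Given also a lower bound on $d^\star_{\min}$, we obtain constant regret under average misspecification (Theorems 5.1 and 5.2). The tolerance of the first theorem is optimal up to an absolute constant, and that of the second is exactly optimal (Theorem 5.3).

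## 2 RELATED WORK

**Linear MDPs** With known features [Jin et al., 2020], He et al. [2021] proved logarithmic regret, and Papini et al. [2021] proved constant regret under UniSOFT. Zhang et al. [2024] removed that assumption and allowed pointwise misspecification of order $\Delta_{\min}/(\sqrt dH^2)$. Constant regret is a high-probability notion: expected regret is logarithmic in general [Zhang et al., 2026].

**Low-Rank MDPs and General Classes** Near-optimal policies can be learned from a feature class alone [Jiang et al., 2017, Modi et al., 2024]. A bounded eluder dimension suffices for logarithmic regret [Velegkas et al., 2022] and for uniform-PAC guarantees [Wu et al., 2023]. Foster et al. [2021] gave gap-dependent bounds for block MDPs through a disagreement coefficient.

**Contextual Bandits** A gap alone does not rule out $\sqrt T$ regret [Foster and Rakhlin, 2020], and learning a representation can be as expensive as tabular learning [Tirinzoni et al., 2023]. The work closest to Section 4 is Foster et al. [2021]. They relate logarithmic regret to the star number for stochastic contexts, and to the eluder dimension for adversarial contexts. We treat constant regret in MDPs, where both quantities arise in the stochastic problem as the two ends of one scale.

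**Misspecification** Guarantees under average error contain a bias that grows with the dimension [Jiang et al., 2017, Agarwal et al., 2023, Li and Yang, 2023]. Amortila et al. [2024] avoid such amplification under coverability, but assume pointwise accuracy.

## 3 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$ and $\nu(f)=\sum_s\nu(s)f(s)$. The letter $c$ denotes positive absolute constants, and $\lesssim$ hides them.

An MDP has a countable state space with at least two states, $A\ge2$ actions, horizon $H$, an unknown initial distribution $\rho$ and unknown kernels $P_h$. The rewards $r_h\ge0$ are known and satisfy $\sum_h\sup r_h\le1$. A state is always understood together with its time step. Policies may be randomized and history-dependent. We write $\mathbb P^\pi$ for the law of a trajectory and $d^\pi_h$ for the law of $s_h$.

With gaps $\Delta_h(s,a)=V^\star_h(s)-Q^\star_h(s,a)$, the regret is
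$$\mathcal R(T)=\sum_{t\le T}\sum_{h\le H}\Delta_h(s^t_h,a^t_h).$$
The inner sum has conditional mean $V^\star-V^{\pi_t}$. By Lemma D.4, our upper bounds therefore also hold for $\sum_t(V^\star-V^{\pi_t})$, up to a factor $2$, an additive $2H\log(1/\delta)$ and a further failure probability $\delta$.

### 3.1 STRUCTURAL ASSUMPTIONS

The learner has a finite class $\Phi$ of maps from state-action pairs to the unit ball of $\mathbb R^d$. We assume that each $\phi\in\Phi$ has a vector $w_\phi$ with $\|w_\phi\|_2\le\sqrt d$ and $\langle\phi,w_\phi\rangle\equiv1$. A map without this property cannot occur in the following definition.

**Definition 3.1.** A *$\Phi$-model* consists of probability kernels $\bar P_h(s'|s,a)=\langle\phi^\star_h(s,a),\mu_h(s')\rangle$. Here $\phi^\star_h\in\Phi$, and $\mu_h$ is any map with $\|\sum_s\mu_h(s)z(s)\|_2\le\sqrt d\|z\|_\infty$ for all bounded $z$. An MDP is *$\alpha$-misspecified* if some $\Phi$-model, started from $\rho$, satisfies
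$$\mathrm{TV}(\mathbb P^\pi,\bar{\mathbb P}^\pi)\le\alpha\quad\text{for every policy }\pi.$$
It is *realizable* if this holds with $\alpha=0$.

Bars always denote quantities of the model. A step-by-step coupling shows that the condition follows from $\sum_h\mathbb E^\pi[\mathrm{TV}(P_h(\cdot|s_h,a_h),\bar P_h(\cdot|s_h,a_h))]\le\alpha$ for all $\pi$. The MDP itself need not have low rank.

**Definition 3.2.** The class $\Phi$ has *separate heads* if $\langle\phi(s,a),\phi(s',a')\rangle=0$ for all $\phi\in\Phi$, all $s,s'$ and all $a\ne a'$.

This covers all features of the form $\psi(s)\otimes e_a$. It includes *block classes*, in which $\phi(s,a)$ is the one-hot vector of $(\psi(s),a)$ for a decoder $\psi$.

### 3.2 STAGED DIMENSION AND INSTANCE-DEPENDENT PROPERTIES

Let $\Delta_{\min}$ be the infimum of the positive gaps at reachable states. Let $\Pi^\star$ contain the deterministic Markov policies that take only zero-gap actions. A state is *relevant* if some $\pi\in\Pi^\star$ visits it with positive probability. We set
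$$d^\star_{\min}=\inf\{d^\pi_h(s):\pi\in\Pi^\star,\ d^\pi_h(s)>0\},$$
which may be zero. Let $\mathcal F=\{\langle\phi,v\rangle:\phi\in\Phi,\|v\|_2\le1\}$.

**Definition 3.3** (Staged dimension). For $\gamma>0$ and $L\in\mathbb N\cup\{\infty\}$, let $\mathfrak e_L(\gamma)$ be the largest $n$ for which there are $f_0,\dots,f_n\in\mathcal F$, state-action pairs $x_1,\dots,x_n$ and levels $\ell_1,\dots,\ell_n\in[L]$ such that, for every $i\in[n]$,
$$|f_i(x_i)-f_0(x_i)|>\gamma,\qquad\sum_{j\ne i:\ \ell_j\le\ell_i}(f_i(x_j)-f_0(x_j))^2\le\gamma^2.\tag{1}$$
We call $f_0$ the *center*, and the last right-hand side the *budget*.

The number $\mathfrak e_1$ is the star number [Hanneke and Yang, 2015] and $\mathfrak e_\infty$ is the eluder dimension [Russo and Van Roy, 2013], both in the fixed-scale form of Foster et al. [2021] and Li et al. [2022]. Splitting the levels into groups gives
$$\mathfrak e_{kL}\le k\,\mathfrak e_L,\qquad\text{and hence}\qquad\mathfrak e_L\le\min\{\mathfrak e_\infty,L\mathfrak e_1\}.\tag{2}$$

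## 4 INSTANCE-DEPENDENT REGRET BOUNDS

### 4.1 ALGORITHM

**Representation Learning** Let $\mathcal L_\phi=\{\langle\phi,w\rangle:\|w\|_2\le\sqrt d\}$ and $\mathcal L=\bigcup_{\phi}\mathcal L_\phi$. A *hypothesis* is a tuple $g\in\mathcal L^H$ with $g_H=0$. Its value function $V^g_h$ is $\max_a(r_h+g_h)$, clipped to $[0,1]$. Let $\mathcal V_h$ be the set of these functions.

The algorithm keeps datasets $\mathcal D_h$ of transitions $(x,s')$. Let $n$ be one plus the number of episodes in which it has explored, and put $\beta=c\,d\log(2dH|\Phi|n/\delta)$ with $c$ large. For $V\in\mathcal V_{h+1}$, let $\mathcal C_h(V)$ contain those $f\in\mathcal L$ whose loss $\sum_{\mathcal D_h}(f(x)-V(s'))^2$ is within $\beta$ of the minimum over $\mathcal L$.

A feature map $\phi$ *passes at step $h$* if $\mathcal L_\phi$ meets $\mathcal C_h(V)$ for every $V\in\mathcal V_{h+1}$. The version space $\mathcal G$ contains the hypotheses such that, for each $h<H$, we have $g_h\in\mathcal C_h(V^g_{h+1})\cap\mathcal L_\phi$ for some passing $\phi$.

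**Exploration** A state is *open* until the hypotheses agree on it. The first open state of an episode is its *root*, and an episode *explores* if it has a root.

```
Algorithm 1  CONSENSUS
Input: Φ, Δ, δ.  All datasets are empty and all states are open.
for t = 1, 2, ... do
    Compute G.
    Close each open state s (at step h) with |g_h(s,a) − g'_h(s,a)| ≤ Δ/4
        for all a and all g, g' in G. Fix π̂(s) forever to be a greedy
        action for r_h + g_h, for some g in G (any action if G is empty).
    Follow π̂ until a root s_h appears or the episode ends.
    if there is a root then
        Choose g, g' in G and b with g_h(s_h,b) − g'_h(s_h,b) > Δ/4.
        Draw k uniformly from [H].
        Act uniformly at step h, and add the transition to D_h.
        If h < k < H, act uniformly at step k, and add the transition to D_k.
        At all other remaining steps, act greedily for r + g.
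```

Several ingredients are borrowed. Acting only on consensus follows Li et al. [2008]. The confidence sets follow Jin et al. [2021], and testing a feature map on all targets follows Modi et al. [2024]. The uniform action at step $k$ is from Jiang et al. [2017]. Storing only uncertain episodes, as in Zhang et al. [2024], keeps $\beta$ independent of $T$.

### 4.2 ANALYSIS

**Theorem 4.1** (Upper bound). *Suppose that the MDP is realizable, $0<\Delta\le\min\{\Delta_{\min},1\}$ and $\delta\le1/2$. Put*
$$\gamma=\frac{\Delta}{64d^{3/2}},\quad N=\min\{T,1/d^\star_{\min}\},\quad L=\lceil\log_22N\rceil,\quad m=\min\{\mathfrak e_L(\gamma),N\}.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$ simultaneously,*
$$\mathcal R(T)=\tilde O\left(\left(\frac{d^7H^2A^2}{\Delta^2}\,m+\frac{d^2H^7A^4}{\Delta^4}\right)\log\frac{|\Phi|}\delta\right).$$
*Here $\tilde O$ hides only powers of the logarithm of its argument.*

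The algorithm knows neither $T$ nor $d^\star_{\min}$. By (2), one may replace $m$ by $\mathfrak e_\infty(\gamma)$, which involves neither quantity.

**Theorem 4.2** (Lower bound). *Let $\Phi$ have separate heads. Let $\gamma\in(0,1]$, $p\in(0,1/4]$ and $L=\lceil\log_2(2/p)\rceil$, and suppose that $m=\min\{\mathfrak e_L(\gamma),\lfloor1/p\rfloor\}\ge1$. For every algorithm there is a realizable MDP with $H=2$, $\Delta_{\min}\ge\gamma/32$ and $d^\star_{\min}\ge p$ in which, with probability at least $1/4$,*
$$\mathcal R(\lceil33/p^2\rceil)\ge\frac{c\,\gamma\,m}{A\log(2m)}.$$

For a given gap, the scales in the two theorems differ by a factor $O(d^{3/2})$. For block classes this difference is immaterial.

**Corollary 4.1** (Block MDPs). *Let $\Phi$ be a block class, $H\ge2$, $\Delta\le1/(64\sqrt d)$ and $p\le1/4$. Consider all realizable MDPs with $\Delta_{\min}\ge\Delta$ and $d^\star_{\min}\ge p$. The smallest bound on $\sup_T\mathcal R(T)$ that an algorithm can guarantee with probability $7/8$ is*
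$$m=\min\left\{\mathfrak e_{\lceil\log_2(2/p)\rceil}\!\left(\tfrac1{2\sqrt d}\right),\ \frac1p\right\},$$
*up to factors polynomial in $d,A,H,1/\Delta,\log|\Phi|$ and $\log 2m$.*

**Remark 4.1** (Three behaviors). Fix $\gamma<1$.

- *Known features.* Here $\mathfrak e_\infty=O(d\log(2/\gamma))$ [Russo and Van Roy, 2013], so the occupancy plays no role.
- *Threshold decoders* $\mathbb 1\{s\ge i\}$ on $[k]$. Taking $f_0=0$, $f_i=\mathbb 1\{s\ge i,a=b\}$, $x_i=(i,b)$ and $\ell_i=i$ gives $\mathfrak e_L\ge\min\{L,k\}$. Also $\mathfrak e_1\le4A$: for a fixed action, $f_i-f_0$ must jump on both sides of an interior point of a star, and one of its two jumps is fixed by $f_0$. With $k=L$, the cost is logarithmic in $1/p$.
- *Point decoders* $\mathbb 1\{s=i\}$ on $[k]$. Indicators give $\mathfrak e_1\ge k$. With $k=\lfloor1/p\rfloor$, the cost is nearly linear in $1/p$.

### 4.3 TECHNICAL CHALLENGES

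In (1) the center is fixed, whereas in an MDP the regression target changes with the hypothesis. The feature test reduces all these targets to $d+1$ centers per step. A second difficulty is that the distribution of roots changes as earlier states close. We divide time into $O(d\log T)$ levels by the volume of a convex body. A function that is small on past roots then stays small on the remaining roots of its level. The lower bound runs in the opposite direction: geometrically decreasing probabilities make the levels arrive one after another.

## 5 MORE ON MISSPECIFIED REPRESENTATIONS

In this section the learner knows numbers $\Delta,p\in(0,1]$ with $\Delta\le\Delta_{\min}$ and $p\le d^\star_{\min}$, and $\delta\le1/2$.

**Theorem 5.1** (Constant regret under average error). *Suppose that the MDP is $\alpha$-misspecified with $\alpha\le\Delta p/16$. Let $m=\min\{\mathfrak e_{\lceil\log_2(2/p)\rceil}(\gamma),1/p\}$, with $\gamma$ as in Theorem 4.1. There is an algorithm that, with probability at least $1-2\delta$, satisfies*
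$$\sup_T\mathcal R(T)\le\mathrm{poly}\big(m,d,A,H,1/\Delta,\log(|\Phi|/\delta)\big).$$
*For known features, this bound does not depend on $p$.*

The algorithm runs CONSENSUS for about $1/p$ episodes, during which the misspecification is almost invisible. An optimal policy then visits only polynomially many open states. These are handled individually, without features, so the error is never amplified by the dimension. The second stage is also useful by itself.

**Theorem 5.2** (Constant regret without features). *Suppose that the MDP is $\alpha$-misspecified for some unknown class of $d$-dimensional features, where $d$ and $\alpha<p$ are known. There is an algorithm that finds an optimal policy with probability at least $1-\delta$, using*
$$\mathrm{poly}\big(d,A,H,1/\Delta,1/(p-\alpha),\log(1/\delta)\big)$$
*episodes and operations. It accesses states only through their rewards and tests of equality.*

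**Theorem 5.3** (Both thresholds are necessary). *Fix any feature class and any algorithm.*

*(a) Let $\Delta\le1/16$, let $1/p\ge4$ be an integer, and suppose there are at least $1/p$ states. Some $4\Delta p$-misspecified MDP with $H=2$, $\Delta_{\min}\ge\Delta$ and $d^\star_{\min}\ge p$ has $\sup_T\mathcal R(T)\ge\Delta/(40p)$ with probability at least $1/4$.*

*(b) Let $p\le1/2$ and $H\ge2$, and suppose there are at least $2^H$ states. Some $p$-misspecified MDP with $\Delta_{\min}=1$ and $d^\star_{\min}=p$ has $\sup_T\mathcal R(T)\ge2^{H-2}$ with probability at least $1/2$.*

## 6 DISCUSSION

### 6.1 COMPARISON WITH THE LITERATURE

Table 1: Constant-regret guarantees. Polynomial factors in the other parameters are omitted.

| Result | Learner is given | Tolerated error | Regret |
|---|---|---|---|
| Zhang et al. [2024] | $\phi$ | pointwise $\tilde O(\Delta_{\min}/(\sqrt dH^2))$ | $1$ |
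| Sturm and Tschiatschek [2025] | classes for $\phi$ and $\mu$, with UniSOFT | none | $(d^\star_{\min})^{-8}$ |
| Theorem 4.1 | $\Phi$ | none | $\tilde O(m)$ |
| Theorem 5.1 | $\Phi$ | average $\Delta p/16$ | $\mathrm{poly}(m)$ |
| Theorem 5.2 | $d$ | average $\alpha<p$ | $\mathrm{poly}(1/(p-\alpha))$ |

**UniSREP-UCB+** Theorem 5.2 shows that a constant polynomial in $1/d^\star_{\min}$ needs no representation learning and no optimization oracle. Theorems 4.1 and 4.2 say when a feature class allows a smaller constant.

**Robust PAC Algorithms** One could run the robust algorithm of Jiang et al. [2017] to accuracy below $\Delta p$ and then commit. Its guarantee costs $\mathrm{poly}(1/p)$ episodes and requires error $O(\Delta p/(H\sqrt d))$. Theorem 5.1 removes the factor $H\sqrt d$ and, for known features, the dependence of the regret on $p$.

### 6.2 LIMITATIONS

**Scope of the Lower Bound** Some assumption like separate heads is needed: if the features ignore the action, greedy play is optimal whatever $\mathfrak e_L$ is. Theorem 4.2 also uses the freedom to choose $\mu$ and $\rho$, so a particular class for $\mu$ may make learning easier. A known $\rho$ does not help, since one can prepend a step.

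**Tightness** We have not optimized the polynomial factors, and Theorem 5.1 is polynomial rather than linear in $m$. Its approximating kernel must be a probability kernel.

**Computation** Algorithm 1 is not computationally efficient. We claim polynomial time only in Theorem 5.2.

## 7 CONCLUSION & FUTURE WORK

For finite classes with separate heads, the staged dimension determines the cost of constant regret, up to the factors and change of scale stated above. Under average misspecification, the worst-case cost changes at $\alpha\asymp\Delta_{\min}d^\star_{\min}$ and again at $\alpha=d^\star_{\min}$. It remains open to characterize classes whose actions share features, and to attain Theorem 4.1 efficiently or with an unknown gap.

---

# Supplementary Material

Section A analyzes Algorithm 1, Section B proves the lower bounds, and Section C treats misspecification. Section D contains auxiliary results.

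## A CONSTANT REGRET FROM CONSENSUS

We allow $\alpha>0$, so that the analysis also serves Theorem 5.1. Fix a model as in Definition 3.1, and let $U_{t,h}$ be the open states at step $h$ in episode $t$. The following quantities are computed *in the model*, for the policy of episode $t$.

- $q_t$ is the probability that the episode has a root. It is nonincreasing in $t$, because closed states keep their actions.
- $\nu_{t,h}(s)$ is the probability of reaching $s$ at step $h$ with no earlier root.
- If episode $t$ has a root before step $k<H$, then $\nu'_{t,k}$ is the law of $s_k$ when one starts at that root, acts uniformly, and then acts greedily for the chosen $g$. Otherwise $\nu'_{t,k}=0$.

Both $\nu_{t,h}$ and $\nu'_{t,h}$ have the form $\langle X,\mu_{h-1}\rangle$ with $\|X\|_2\le1$. For $h=1$ we put $\mu_0=\rho e_1$.

Let $\mathcal U=\{\min(1,(f-f')^2):f,f'\in\mathcal L\}$. For $u\in\mathcal U$, write $\tilde u(s)=A^{-1}\sum_au(s,a)$ and $y_{t,h}(u)=\nu_{t,h}(\tilde u\mathbb 1_{U_{t,h}})$.

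**Lemma A.1** (Good event). *With probability at least $1-\delta$, the following hold after every episode $t\le1/\alpha$, for all $h<H$, $V\in\mathcal V_{h+1}$ and $u\in\mathcal U$.*

1. *$\bar P_hV\in\mathcal C_h(V)$, and every $f\in\mathcal C_h(V)$ has $\sum_{\mathcal D_h}(f-\bar P_hV)^2\le4\beta$.*
2. *$\sum_{\tau\le t}q_\tau\le2n+\beta$.*
3. *$\sum_{\tau\le t}y_{\tau,h}(u)\le2\sum_{\mathcal D_h}u+\beta$. The sum of $\tilde u$ over the roots seen at step $h$ is at most $2\sum_{\tau\le t}y_{\tau,h}(u)+\beta$.*
4. *$\sum_{\tau\le t}\nu'_{\tau,h}(\tilde u)\le H(2\sum_{\mathcal D_h}u+\beta)$.*

*Proof.* Given the past and the draw of $k$, couple each episode with a trajectory of the same policy in the model, so that the two differ with probability at most $\alpha$. By Lemma D.4, with probability $1-\delta/2$ they differ in at most $C=O(\log(2/\delta))$ of the first $1/\alpha$ episodes. We first argue with the model trajectories.

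Fix $f$ and $V$. Put $D=f-\bar P_hV$ and $\xi=V(s')-\bar P_hV(x)$. The decision to store a transition precedes its outcome, so $\xi$ is conditionally centered and lies in an interval of length one. Hoeffding's lemma and Ville's inequality give $2\sum D\xi\le\frac12\sum D^2+\log(1/\delta')$ at all times, with probability $1-\delta'$. Thus
$$\mathrm{loss}(f)-\mathrm{loss}(\bar P_hV)\ge\tfrac12\textstyle\sum D^2-\log(1/\delta').\tag{3}$$

For fixed $u$, statements 2–4 are instances of Lemma D.4, with $O(\log(1/\delta'))$ in place of $\beta$. Indeed, the value of $u$ at a stored root pair and the value of $\tilde u$ at the root both have conditional mean $y_{\tau,h}(u)$. Given the root, the value of $u$ at a pair stored at a later step $h$ has mean $\nu'_{\tau,h}(\tilde u)/H$. Absent values count as zero.

For each integer $j$, take a sup-norm net of $\mathcal L$ of radius $1/(dj)$ and log-size $\log|\Phi|+O(d\log(2dj))$. It induces nets of $\mathcal V_h$ and $\mathcal U$. Take a union bound, giving the $j$th net total failure probability $c\delta/j^2$, and use the net with $j=n+\lceil C\rceil$. The empirical sums and the sum in statement 4 have at most $j$ terms, and the measures defining $y$ have total mass at most $\sum q_\tau$. Hence discretization costs $O(\log(2/\delta))$.

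Returning to the real trajectories changes at most $C$ summands, each of size $O(d)$. All these errors are absorbed by $\beta$. Statement 1 follows from (3) with $\beta$ in place of $\log(1/\delta')$. ∎

We work on this event for the rest of the section, and consider only episodes $t\le1/\alpha$.

**Lemma A.2** (Closed states are correct). *If $\Delta\le\Delta_{\min}$ and $\alpha\le\Delta d^\star_{\min}/16$, then $\hat\pi$ takes an optimal action at every relevant closed state.*

*Proof.* By statement 1, $\phi^\star_h$ passes, and the hypothesis $g_h=\bar P_h\bar V^\star_{h+1}$ lies in $\mathcal G$. So $\hat\pi(s)$ has gap at most $\Delta/2$ in the model.

Let $\pi\in\Pi^\star$ visit $s$ with probability $z>0$, and with probability $\bar z$ in the model. Follow $\pi$ up to the step of $s$, and then use any continuation, with expected returns $v$ and $\bar v$ from $s$. Definition 3.1 gives $|z-\bar z|\le\alpha$ and $|zv-\bar z\bar v|\le\alpha$. Hence $|v-\bar v|\le2\alpha/z\le\Delta/8$. Taking suprema gives $|Q^\star_h-\bar Q^\star_h|(s,a)\le\Delta/8$ for all $a$. The true gap of $\hat\pi(s)$ is therefore at most $3\Delta/4$, so it is zero. ∎

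**Lemma A.3** (Number of explorations). *Suppose that, after episode $t$, at most $S$ distinct roots have appeared at each step. Then*
$$n\lesssim\frac{d^5HA\beta}{\Delta^2}\min\{d\,\mathfrak e_{\lceil\log_22t\rceil}(\gamma),AS\}+\frac{dH^6A^4\beta}{\Delta^4}\log(2n).$$

*Proof.* Since $\beta$ increases, we may use its final value in all upper bounds. Write $E^g_h=g_h-\bar P_hV^g_{h+1}$. Consider an exploring episode $\tau$ with root $s$ at step $h$, and with choices $g,g',b$. Put $x_\tau=(s,b)$. Call the episode *local* if $|E^g_h(x_\tau)|$ or $|E^{g'}_h(x_\tau)|$ exceeds $\Delta/16$, and *deep* otherwise.

**Part 1: deep episodes.** Let $G_k=(V^g_k-V^{g'}_k)_+$. In a deep episode, $\bar P_hG_{h+1}(x_\tau)>\Delta/8$. We have $G_H=0$ and, at the greedy action for $g$,
$$G_k\le\min(1,|E^g_k|)+\min(1,|E^{g'}_k|)+\bar P_kG_{k+1}.$$
Unroll this inequality. Some residual $E\in\{E^g_k,E^{g'}_k\}$ with $h<k<H$ satisfies $\mathbb E\min(1,|E|)\ge\Delta/(16H)$ along the greedy trajectory from $x_\tau$.

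Let $u=\min(1,E^2)$. The uniform action equals $b$ with probability $1/A$, and $u\le A\tilde u$. By Jensen's inequality,
$$\nu'_{\tau,k}(\tilde u)\ge\kappa:=\left(\frac{\Delta}{16HA}\right)^2.$$
Statements 1 and 4 give $\sum_{j<\tau}\nu'_{j,k}(\tilde u)\le9H\beta$.

Write $\nu'_{j,k}=\langle X_j,\mu_{k-1}\rangle$, $W=\sum_s\mu_{k-1}(s)\tilde u(s)$ and $\Sigma_\tau=I+\sum_{j<\tau}X_jX_j^\top$. As $\langle X_j,W\rangle\in[0,1]$, we get $\|W\|^2_{\Sigma_\tau}\le d+9H\beta\le10H\beta$. By Cauchy–Schwarz, $\|X_\tau\|^2_{\Sigma_\tau^{-1}}\ge\kappa^2/(10H\beta)$. At most $n$ of the $X_j$ are nonzero. Applying Lemma D.5 for each $k$ shows that there are at most $20dH^2\beta\kappa^{-2}\log(1+n)$ deep episodes.

**Part 2: reduction to $d+1$ centers.** Fix $h$. The compact set $\{\bar P_hV:V\in\mathcal V_{h+1}\}$ has a barycentric spanner $\{\bar P_hV_l\}$ of size at most $d$ (see Section D).

Take a local episode at step $h$, and suppose without loss of generality that $g$ has the large residual. Let $g_h\in\mathcal L_\phi$ with $\phi$ passing, and write $\bar P_hV^g_{h+1}=\sum_lc_l\bar P_hV_l$ with $|c_l|\le1$. Since $\phi$ passes, we can choose $f^l\in\mathcal L_\phi\cap\mathcal C_h(V_l)$. With $f^0=g_h-\sum_lc_lf^l$,
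$$E^g_h=f^0+\sum_lc_l(f^l-\bar P_hV_l).$$
The function $f^0$ is linear in $\phi$, with weight norm at most $2d^{3/2}$. Statement 1 and the triangle inequality give $\sum_{\mathcal D_h}(f^0)^2\le16d^2\beta$.

At $x_\tau$, either $|f^0|>\Delta/32$, or $|f^l-\bar P_hV_l|>\Delta/(32d)$ for some $l$. Divide by $2d^{3/2}$ in the first case and by $\sqrt d$ in the second. We obtain a difference $D_\tau$ between a member of $\mathcal F$ and one of the fixed centers $0$ or $\bar P_hV_l/\sqrt d$, such that
$$|D_\tau(x_\tau)|>\gamma,\qquad\sum_{\mathcal D_h\text{ before }\tau}D_\tau^2\le4\beta.\tag{4}$$

**Part 3: levels.** Now write $\nu_{j,h}=\langle X_j,\mu_{h-1}\rangle$. With $\mathbb B$ the unit ball, define
$$Z_\tau=\mathbb B+\sum_{j<\tau}[-X_j,X_j],\qquad\ell_\tau=1+\left\lfloor\log_2\frac{\mathrm{vol}\,Z_\tau}{\mathrm{vol}\,\mathbb B}\right\rfloor.$$
The levels are nondecreasing. They are at most $d\lceil\log_22t\rceil$, because $Z_\tau\subseteq\tau\mathbb B$. The support function of $Z_\tau$ is $\sigma_\tau(W)=\|W\|_2+\sum_{j<\tau}|\langle X_j,W\rangle|$.

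For a local episode $\tau$ at step $h$, let $\tau^+\le t$ be the last episode of its level. Put
$$u=\min(1,D_\tau^2),\qquad W=\sum_{s\in U_{\tau,h}}\mu_{h-1}(s)\tilde u(s).$$
The open sets shrink, so $0\le\langle X_j,W\rangle\le y_{j,h}(u)$ for $j<\tau$, and $y_{j,h}(u)\le\langle X_j,W\rangle\le1$ for $j\ge\tau$.

By (4) and statement 3, $\sum_{j<\tau}y_{j,h}(u)\le9\beta$, and so $\sigma_\tau(W)\le10\beta$. Lemma D.3 gives $\sigma_{\tau^+}(W)\le20d\beta$. Therefore
$$\sum_{j\le\tau^+}y_{j,h}(u)\le9\beta+20d\beta+1\le30d\beta.$$
Apply the second half of statement 3, together with $D_\tau^2\le4u\le4A\tilde u$. Summing over the episodes $j\le\tau^+$ with a root at step $h$, we obtain
$$\sum_jD_\tau(x_j)^2\le B:=244Ad\beta.$$

Thus the local episodes with a given step and center satisfy (1) with budget $B$. By Lemma D.1, a fraction $\gamma^2/(4B)$ of them satisfy it with budget $\gamma^2$. The pairs in such a family are distinct, so there are at most $AS$ of them. By (2), there are also at most $d\,\mathfrak e_{\lceil\log_22t\rceil}(\gamma)$ of them. Summing over the steps and the $d+1$ centers completes the proof. ∎

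**Proof of Theorem 4.1.** By Lemma A.2, an episode without a root has no regret, and every root is relevant. So $\mathcal R(T)\le Hn$. Lemma D.2 with $z\equiv1$ shows that each step has at most $d/d^\star_{\min}$ relevant states. We may thus take $S=dN$.

Let $t\le T$ be the last exploring episode. Extend the policy $\hat\pi$ of that episode optimally to the open states. The extension visits the observed root, so $q_t\ge d^\star_{\min}$. Monotonicity and statement 2 give $t\,d^\star_{\min}\le2n+\beta$. Hence $t\le(2n+\beta)N$, and (2) yields
$$\mathfrak e_{\lceil\log_22t\rceil}\lesssim\mathfrak e_L\log(2n+\beta).$$
Substitute this in Lemma A.3. The right-hand side is polylogarithmic in $n$, and solving for $n$ gives the theorem. ∎

## B LOWER BOUNDS

**Proof of Theorem 4.2.**

**Part 1: a subfamily.** Take a family satisfying (1) with $m$ indices, and write $D_i=f_i-f_0$. Let $\lambda=10^4m^2$, and let $L'\ge1$ be the largest integer with $m\lambda^{L'-1}\le1/p$. Maximality gives $L\le2L'\log_2\lambda$. We pass to a subfamily in four steps.

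1. Split the levels into groups of $L'$ consecutive levels, keep the largest group, and renumber its levels from $1$. This loses a factor $O(\log2m)$.
2. Keep indices with a common action $b$ and a common sign of $D_i(x_i)$, losing a factor $2A$. Negating all functions if necessary, the sign is positive.
3. Reduce the budget to $\gamma^2/16$ by Lemma D.1, losing a factor $64$.
4. Delete each $j$ with $\sum_{i\ne j:\ell_i\ge\ell_j}D_i(x_j)^2>1$. These sums have average at most $1/16$, so at most that fraction is deleted.

There remain $n\ge cm/(A\log2m)$ indices. They have pairs $x_i=(s_i,b)$ with distinct states, and $D_i(x_i)>\gamma$. Moreover,
$$|D_i(x_j)|\le\gamma/4\quad(j\ne i,\ \ell_j\le\ell_i),\qquad\sum_{i:\ell_i\ge\ell_j}D_i(x_j)^2\le5\quad\text{for all }j.\tag{5}$$
Project the weight vector of each $f_i$, including $f_0$, onto the span of its features for action $b$. The heads are separate, so the values at $b$ are unchanged and all other values become zero.

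**Part 2: the instances.** Step 2 has a winning state with reward $1/2$ and a losing state with reward $0$. Kernel $i\in\{0,\dots,n\}$ wins from $x$ with probability $1/2+f_i(x)/4$. If $f_i=\langle\phi,v\rangle$, this is the $\Phi$-model with $\mu=w_\phi/2\pm v/4$. The required normalization follows from $|z_1+z_2|+|z_1-z_2|\le2\|z\|_\infty$. The first rewards are
$$r_1(s,b)=\frac14-\frac{f_0(s,b)}8-\frac\gamma{16},\qquad r_1(s,a)=\frac14\quad(a\ne b).$$
Under kernel $i$, the advantage of $b$ over the other actions is $(D_i(s,b)-\gamma/2)/8$.

Let $\rho(s_j)\propto\lambda^{-\ell_j}$, so that $\rho(s_j)\ge p$. Instance $M_0$ uses kernel $0$ and $\rho$. Instance $M_i$ uses kernel $i$ and $\rho$ conditioned on the levels at most $\ell_i$. By (5), every instance has $\Delta_{\min}\ge\gamma/32$. Both second-step states have probability at least $1/4$, so $d^\star_{\min}\ge p$. At step 1, action $b$ is never optimal in $M_0$, and it is the only optimal action at $s_i$ in $M_i$.

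**Part 3: change of measure.** Let $k=\lfloor n/40\rfloor$. Suppose that, in every instance, the algorithm takes at most $k$ suboptimal actions in the first $\lceil33/p^2\rceil$ episodes with probability more than $3/4$.

Let $T_i=\lceil32n/\rho(s_i)\rceil\le33/p^2$. Let $\mathcal E_i$ be the event that, in the first $T_i$ episodes,

- $b$ is played at step 1 at most $k$ times,
- no state of level above $\ell_i$ appears, and
- $s_i$ appears at least $n$ times.

In $M_0$, the second condition fails with probability at most $33n^2/\lambda$. By a Chernoff bound, the third fails with probability at most $e^{-15}$. So $\mathcal E_i$ has probability more than $0.74$ in $M_0$.

Let $M_i'$ use kernel $i$ and the unconditioned $\rho$. Stop the interaction after $T_i$ episodes, when a higher level appears, or when $b$ is chosen for the $(k+1)$st time, whichever comes first. The stopped history determines $\mathcal E_i$. Let $N_j$ count the plays of $x_j$ among the first $k$ plays of $b$ at step 1. By the chain rule, the divergence between the stopped histories satisfies
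$$\mathrm{KL}(M_0\|M_i')\le\frac13\sum_{j:\ell_j\le\ell_i}\mathbb E_0[N_j]\,D_i(x_j)^2.$$
By (5), the average over $i$ is at most $5k/(3n)\le1/24$. For some $i$, Pinsker's inequality therefore gives $\mathcal E_i$ probability more than $1/2$ in $M_i'$.

Conditioning $\rho$ only increases the probability of each history in $\mathcal E_i$, so the same holds in $M_i$. On this event the algorithm errs at $s_i$ at least $n-k>k$ times, a contradiction.

Hence, in some instance, it makes at least $n/40$ errors with probability at least $1/4$. Each costs at least $\gamma/32$. ∎

**Proof of Corollary 4.1.** The lower bound is Theorem 4.2 at scale $\gamma_0=1/(2\sqrt d)$, with reward-free steps in a sink appended if $H>2$. By Theorem 4.1, it remains to show that $\mathfrak e_L(\gamma)\le256\gamma^{-1}\mathfrak e_L(\gamma_0)$.

In a family satisfying (1), some interval of the grid $(\gamma/2)\mathbb Z$ lies between $f_0(x_i)$ and $f_i(x_i)$. One interval serves at least a fraction $\gamma/4$ of the indices. Let $\varphi$ rise linearly from $0$ to $1/\sqrt d$ on this interval and be constant on either side. The features are one-hot, so $\varphi\circ f_i\in\mathcal F$. The new diagonal differences have size $2\gamma_0$, and the new budget is $16\gamma_0^2$. Lemma D.1 finishes the proof. ∎

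**Proof of Theorem 5.3.** Any kernel that ignores the state and action is a $\Phi$-model, through $w_\phi$.

(a) Repeat Parts 2 and 3 with $n=1/p$, a single level, $\gamma=16\Delta$, $f_0=0$ and $f_i=\gamma\mathbb 1\{x=x_i\}$. Then (5) holds, and all positive gaps equal $\Delta$. Each instance is within $4\Delta p$ of the model that always wins with probability $1/2$.

(b) Start at the root of a deterministic binary tree with probability $p$, and in a sink otherwise. Additional actions duplicate an existing one. One of the $2^{H-1}$ action sequences leads to a state with reward $1$ at step $H$, and the others lead to the sink. The gap is $1$ and $d^\star_{\min}=p$. The MDP is within $p$ of the model that always moves to the sink.

Choose the rewarding sequence uniformly. An episode in the tree tests one sequence, and costs $1$ if it fails. With probability at least $1/2$, the first $2^{H-2}$ such episodes all fail. ∎

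## C CONSTANT REGRET WITH MISSPECIFIED REPRESENTATIONS

The next lemma completes a partial policy by layerwise tabular exploration, in the spirit of Kearns and Singh [2002]. States at which the partial policy is undefined are again called open.

**Lemma C.1** (Completion). *Let $0<\omega\le p\le q_+\le1$. Suppose that $p\le d^\star_{\min}$, $\Delta\le\Delta_{\min}$, and the MDP is $(p-\omega)$-misspecified. Let $\hat\pi$ be optimal at each relevant state where it is defined, and let it reach an open state with probability at most $q_+$. There is a procedure, using no features, that with probability at least $1-\delta$ returns an optimal policy and enters an open state in at most*
$$\mathrm{poly}\big(d,A,H,1/\Delta,q_+/\omega,\log(1/\delta)\big)$$
*episodes. Its other episodes have no regret.*

*Proof.* All policies below are deterministic Markov extensions of $\hat\pi$. Let $\pi^\star$ be an extension that is optimal at open states. It agrees with a member of $\Pi^\star$ wherever it goes, so its positive occupancies are at least $p$. Put
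$$M=1+\frac{4Hdq_+}\omega,\qquad\epsilon=\frac{\Delta\omega}{16H^2Mq_+},\qquad n_0=\left\lceil\frac c{\epsilon^2}\log\frac{2AM}\delta\right\rceil.$$

Let $J_0(s')$ be the probability that the first open state is $s'$. For an open state $s$, let $J(s'|s,a)$ be the probability that the next open state is $s'$. Let $R(s,a)$ be the expected reward collected from $(s,a)$ until just before that state, or until the episode ends.

We construct sets $K_1,\dots,K_H$ of open states with three properties:

- $K_h$ contains every open state that $\pi^\star$ visits at step $h$;
- each $s\in K_h$ has a known policy $\pi_s$ that reaches it with probability at least $p-\omega/2$;
- $|K_h|\le4dq_+/\omega$.

**Sampling.** From $\lceil n_0/q_+\rceil$ episodes, estimate all entries of $J_0$ within $\epsilon q_+$. Once $K_h$ is built, run $\pi_s$ for $\lceil8n_0/p\rceil$ episodes for each $s\in K_h$ and each action $a$, playing $a$ at $s$. This gives $n_0$ visits, and hence estimates of $R(s,a)$ and of all entries of $J(\cdot|s,a)$ within $\epsilon$.

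These claims follow from Bernstein's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, which is uniform over countably many entries. Each of the at most $AM$ batches enters an open state $O(n_0q_+/p)$ times. All these statements hold together with probability at least $1-\delta$.

**Induction.** For an open state $s'$ at step $h$, let $v^\pi(s')$ be the probability of reaching $s'$ with all earlier open states in $K_1\cup\dots\cup K_{h-1}$. Let $\hat v^\pi$ be its plug-in estimate. Replace the true transitions by empirical ones, one step at a time. At most $q_+$ true mass reaches open states at any step, and each row involves at most $M$ entries. Therefore
$$|\hat v^\pi(s')-v^\pi(s')|\le HM\epsilon q_+\le\omega/4\quad\text{for all }\pi,s'.$$
Set $K_h=\{s':\max_\pi\hat v^\pi(s')\ge p-\omega/4\}$, and let $\pi_{s'}$ be a maximizer. By induction $v^{\pi^\star}=d_h^{\pi^\star}$ on open states, which gives the first property. The second follows from the error bound.

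In the model, $\pi_{s'}$ reaches $s'$ with probability at least $\omega/2$. Every extension of $\hat\pi$ reaches an open state there with probability at most $q_++p\le2q_+$. Lemma D.2, with $z$ the indicator of the open states, gives $|K_h|\omega/2\le2dq_+$. This is the third property.

**Planning.** Let $Y^\pi$ be the expected reward collected from the first open state until the episode ends or reaches an open state outside $\bigcup_hK_h$. The expected reward $V_0$ before the first open state does not depend on $\pi$. We have $V^\pi\ge V_0+Y^\pi$, with equality for $\pi^\star$.

Empirical continuation values are at most $H$. The same replacement argument therefore estimates every $Y^\pi$ within $2H^2M\epsilon q_+=\Delta\omega/8$. The empirical maximizer is within $\Delta\omega/4<\Delta p$ of optimal, so it is optimal by Lemma D.6. ∎

**Proof of Theorem 5.1.** Run Algorithm 1 for $T_0=\lceil1/p\rceil\le1/\alpha$ episodes, and work on the event of Lemma A.1. Lemma A.3 with $S=T_0$, together with (2), bounds $n$ by a polynomial of the required form. By Lemma A.2, $\hat\pi$ is optimal at relevant closed states, and this stage has regret at most $Hn$.

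By statement 2 and monotonicity, the last $\hat\pi$ reaches an open state with probability at most $(2n+\beta)/T_0$ in the model. In the MDP this probability is therefore at most
$$q_+=\min\{1,(2n+\beta+1)p\},$$
which the learner can compute. Apply Lemma C.1 with $\omega=p/2$, so that $q_+/\omega\le2(2n+\beta+1)$. Then play the returned policy forever. ∎

**Proof of Theorem 5.2.** Apply Lemma C.1 with $\hat\pi$ nowhere defined, $q_+=1$ and $\omega=p-\alpha$. Every episode enters an open state, so the lemma bounds the total number of episodes. Each maximization is a dynamic program on the observed states. ∎

## D AUXILIARY RESULTS

A compact set whose span has dimension at most $d$ has a *barycentric spanner*: at most $d$ members that express every member with coefficients in $[-1,1]$ [Awerbuch and Kleinberg, 2008].

**Lemma D.1** (Thinning). *If $n$ indices satisfy (1) with budget $B$, and $0<B'\le B$, then at least $nB'/(4B)$ of them satisfy (1) with budget $B'$.*

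*Proof.* Keep each index independently with probability $B'/(2B)$. By Markov's inequality, a kept index exceeds the new budget with probability at most $1/2$. Delete those that do, and take expectations. ∎

The next lemma is a weighted form of the standard coverability bound for low-rank MDPs [e.g., Huang et al., 2023].

**Lemma D.2.** *In a $\Phi$-model, for any set $\Pi$ of policies and any bounded $z\ge0$,*
$$\sum_sz(s)\sup_{\pi\in\Pi}\bar d^\pi_h(s)\le d\sup_{\pi\in\Pi}\bar d^\pi_h(z).$$

*Proof.* The occupancies lie in a space of dimension at most $d$. Each is bounded pointwise by the sum of the members of a barycentric spanner of their closure. ∎

**Lemma D.3.** *Let $Z\subseteq Z'\subset\mathbb R^d$ be origin-symmetric convex bodies with $\mathrm{vol}\,Z'\le2\,\mathrm{vol}\,Z$. Then their support functions satisfy $\sigma'\le2d\sigma$.*

*Proof.* Fix a unit vector $W$, and let $a$ be the $(d-1)$-dimensional volume of $Z\cap W^\perp$. By Brunn's theorem this is the largest parallel section, so $\mathrm{vol}\,Z\le2a\sigma(W)$. The body $Z'$ contains a double cone over this section, of volume $2a\sigma'(W)/d$. ∎

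**Lemma D.4.** *Let $Y_t\in[0,1]$ be adapted, with conditional means $y_t$. Each of the following holds at all times with probability at least $1-\delta$:*
$$\textstyle\sum Y_t\le2\sum y_t+\log(1/\delta),\qquad\sum y_t\le2\sum Y_t+2\log(1/\delta).$$

*Proof.* Apply Ville's inequality to the supermartingales $\exp\sum(Y_t-2y_t)$ and $\exp\sum(y_t/2-Y_t)$. ∎

**Lemma D.5** (Elliptical potential [Abbasi-Yadkori et al., 2011]). *If $X_i\in\mathbb R^d$, $\|X_i\|_2\le1$ and $\Sigma_i=I+\sum_{j<i}X_jX_j^\top$, then $\sum_{i\le n}\|X_i\|^2_{\Sigma_i^{-1}}\le2d\log(1+n)$.*

**Lemma D.6** (cf. Sturm and Tschiatschek [2025], Lemma D.1). *A deterministic Markov policy with $V^\star-V^\pi<\Delta_{\min}d^\star_{\min}$ is optimal.*

*Proof.* Otherwise, consider the first step at which it takes a suboptimal action in a state that it visits. At this step its occupancy is that of a member of $\Pi^\star$. That state alone costs at least $\Delta_{\min}d^\star_{\min}$. ∎
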